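\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{propose}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Square-Root Law for Memory in Sparse Multi-Response Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scalable procedures for sparse reduced-rank regression, such as SEED, start from the $p\times q$ matrix of cross-products between predictors and responses, although far fewer numbers describe the coefficient matrix. We determine how much accuracy is lost when the cross-products cannot be stored. Suppose that $s$ predictors and $t$ responses are active and that the rank is bounded. An otherwise unrestricted estimator reads $n$ observations a polylogarithmic number of times, using $B$ bits of memory. If $n$ is large enough and the memory can hold the active rows or the active columns, then up to logarithmic factors the minimax squared error is
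\[
\frac1n\Big\{s+t+\frac{pq}{B}+\sqrt{\frac{st\,pq}{B}}\Big\}.
\]
The last term is new. It shows that for $s=t$ the usual minimax rate requires almost $pq$ bits. The lower bound uses no hardness conjecture, and it holds where the memory already carries much information about the parameter. Its proof shows that the posterior of the support stays spread, and then applies the Park--Pham theorem on selector processes. A one-pass procedure attains the rate.
\end{abstract}

\textit{Running title}: Memory in sparse multi-response regression

\textit{Key words}: Reduced-rank regression; Scalability; Sparsity; Streaming algorithms; Minimax lower bounds; Selector processes

\section{Introduction}

Many studies relate thousands of responses to even more predictors, as when expression levels are regressed on genetic markers. Sparse reduced-rank regression makes such a fit interpretable through a few latent factors, each involving few predictors \citep{chen2012}. If the $p\times q$ coefficient matrix has bounded rank, $s$ nonzero rows and $t$ nonzero columns, the minimax squared error from $n$ observations is $(s+t)/n$ up to logarithms \citep{bunea2012,ma2020}. \citet{bahadori2016} asked for estimators that also scale to very large problems. Their procedure, SEED, replaces penalized optimization by a sparse generalized eigenvalue problem. It begins by forming all $pq$ cross-products of predictors and responses, whereas the parameter has only about $s+t$ degrees of freedom. Could a better method be equally accurate with much less storage?

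Several lines of work bear on this question. \citet{shamir2014}, \citet{steinhardt2015} and \citet{braverman2016} proved that limits on memory or communication raise the cost of sparse estimation. \citet{dagan2018} treated the search for one correlated pair of variables. In our notation their bound corresponds to a risk of order $pq/(nB)$ with $B$ bits of memory. \citet{dudeja2024} gave bounds for tensor PCA and canonical correlation analysis. \citet{garg2026} gave multi-pass bounds for planted bicliques, sparse means and sparse PCA; see also \citet{memory2027}. Lower bounds for linear queries appear in \citet{simchowitz2018}, \citet{rashtchian2021} and \citet{kacham2023}. On the positive side, \citet{kumar2024} solve sparse PCA in linear space under a condition on the effective rank.

The usual route to a memory bound shows that the memory has nearly the same law under a typical signal as under no signal. In our problem this route ends at $pq/(nB)$. Let the signal be flat, with squared norm $\lambda^2/n$. Storing $B$ randomly chosen cross-products already gives a divergence of order $\lambda^2B/(pq)$ from the null law. When $s=t$, the bound $pq/(nB)$ drops below the minimax rate at $B=pq/s$, so it leaves open a saving in memory by a factor $s$. To decide whether that saving exists, one must show that an estimator holding many bits of information about the signal cannot use them to decide what to store next.

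This paper makes three contributions. First, we prove that every estimator with $B$ bits and few passes has risk at least of order $n^{-1}\sqrt{stpq/B}$, up to logarithms and under the conditions of Section~\ref{sec:main}. The saving therefore does not exist. Second, we give a one-pass procedure that matches the lower bound, which determines the trade-off between memory and risk. Third, we introduce a way to control adaptive algorithms beyond the barrier just described, based on the theorem of \citet{park2024}. Square-root dependence on communication is known in distributed testing against unstructured alternatives \citep{szabo2023}. To our knowledge it has not been established for sparse low-rank estimation.

Section~\ref{sec:method} sets up the problem and describes the procedure, and Section~\ref{sec:imp} accounts for its storage. Section~\ref{sec:main} states the results, and Section~\ref{sec:dis} lists what remains open. The proofs are in the Appendix.

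\section{Estimation with bounded memory}\label{sec:method}

\subsection{Data model and problem formulation}

We observe independent pairs $(x_i,y_i)$, $i=1,\dots,n$, with
\[
y_i=\bC^{*T}x_i+\varepsilon_i,\qquad x_i\sim N(0,I_p),\quad \varepsilon_i\sim N(0,I_q),
\]
where $x_i$ and $\varepsilon_i$ are independent. The matrix $\bC^*$ belongs to the class $\mathcal C(s,t,r)$ of $p\times q$ matrices with at most $s$ nonzero rows, at most $t$ nonzero columns, rank at most $r\le s\wedge t$, and operator norm at most one. The choice $t=q$ leaves the right singular vectors dense, and $t<q$ adds response selection. These are the two cases considered by \citet{bahadori2016}.

A \emph{$(B,P)$-estimator} keeps a state in $\{0,1\}^B$ and reads the observations in order, $P$ times over. Each new state is an arbitrary measurable function of the old state, the current observation, the time, and a random seed independent of the data. The output $\widehat\bC$ is a function of the last state and the seed. The seed and the computation within an update are free. Define
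\[
\R(B,P)=\inf\Big\{R:\ \sup_{\bC^*\in\mathcal C(s,t,r)}\PP\big(\|\widehat\bC-\bC^*\|_F^2>R\big)\le\tfrac14\ \text{ for some $(B,P)$-estimator}\Big\}.
\]
The loss is also the excess prediction risk at a new observation.

Throughout, $n\ge3$, $L=\log(npq)$, and $c,C$ are positive absolute constants that may change from line to line. We write $a\lesssim b$ if $a\le CL^Cb$, and $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$. For matrices, $\|\cdot\|$ is the operator norm and $\ip{\cdot}{\cdot}$ is the trace inner product.

\subsection{Description of the procedure}

Consider first a flat signal with $\sqrt n\,\bC^*$ of squared norm $\lambda^2$. A random $(pd/s)\times(qd/t)$ submatrix of the cross-products contains about $d\times d$ active entries. A search over its $d\times d$ blocks finds them once $\lambda^2d^2/(st)\gtrsim d$. Equating the size of the submatrix with $B$ gives $\lambda^2\approx\sqrt{stpq/B}$. Subsampling followed by search is the method of \citet{racz2020} for planted cliques. To cover all signals, we subsample at every scale and compress each submatrix.

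Assume $sq\le tp$; otherwise transpose all matrices below. Split the stream into three segments of $n_1=\lfloor n/3\rfloor$ observations. Let $D_j=n_1^{-1/2}\sum x_iy_i^T$, summed over segment $j$. Its mean is $M=\sqrt{n_1}\,\bC^*$. For a sketch size $m$ and large absolute constants $C_0,C_1$, put
\[
d=\Big\lceil C_0rL+\sqrt{st\min\{1,m/(pq)\}}\Big\rceil,\qquad
\eta_{\alpha\beta}=C_1\sqrt{dL^3(1+\alpha\beta pq/m)}.
\]
Here $\alpha\in[1/s,1]$ and $\beta\in[1/t,1]$ range over powers of $1/2$. The seed supplies independent sets $R_\alpha\subset[p]$ and $R'_\beta\subset[q]$, which contain each index independently with probability $\alpha$ and $\beta$. It also supplies $p\times q$ matrices $G_1,\dots,G_m$ of independent random signs. Let $[H]_{\alpha\beta}$ denote $H$ with all entries outside $R_\alpha\times R'_\beta$ set to zero.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item During the first segment, accumulate all numbers $\ip{G_l}{[D_1]_{\alpha\beta}}$ and a CountSketch of $D_1$ for $st$-sparse approximation. Decode the latter into a pilot estimate $M_0$, and form
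\[
\widetilde D_{\alpha\beta}=M_0+\frac1m\sum_{l=1}^m\ip{G_l}{[D_1-M_0]_{\alpha\beta}}G_l .
\]
Choose a set $\widehat S$ of at most $s$ rows such that $|a^T\widetilde D_{\alpha\beta}b|\le\eta_{\alpha\beta}$ for all $\alpha,\beta$ and all $8d$-sparse unit vectors $a,b$ supported in $R_\alpha\setminus\widehat S$ and $R'_\beta$.
\item During the second segment, accumulate the rows $\widehat S$ of $D_2$. Choose an orthogonal projection $Q$ of rank at most $r$, with range supported on at most $t$ coordinates, such that $|a^TD_2(I-Q)b|\le C_1\sqrt{(d+t)L}$ for all $8d$-sparse unit $a$ supported in $\widehat S$ and all $2t$-sparse unit $b$.
\item During the third segment, accumulate $D_3Q$. Choose $\widehat M=\widehat MQ$ with at most $s$ nonzero rows such that $\|a^T(D_3Q-\widehat M)\|_2\le C_1\sqrt{(s+t)L}$ for all $2s$-sparse unit $a$. Return $\widehat\bC=\widehat M/\sqrt{n_1}$.
\end{enumerate}
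If some choice is impossible, the algorithm returns zero. The estimate is sparse and of low rank, and no eigengap or minimum signal strength is required. The three choices are made by exhaustive search, so the algorithm is economical in memory but not in time.

\section{Implementation in small memory}\label{sec:imp}

\paragraph{Storage.} We use the following property of CountSketch \citep{charikar2002,gilbert2010}. For any fixed $H\in\mathbb R^{p\times q}$, from $O(stL)$ random linear measurements it returns, with probability at least $0.99$, a matrix $M_0$ with $\|H-M_0\|_F\le2\|H-H'\|_F$ for every $H'$ with at most $st$ nonzero entries. The three steps therefore keep $O(mL^2+stL)$, $O(sq)$ and $O(r(p+q))$ numbers.

With high probability the observations are bounded by a power of $npq$. We round them, and a basis of the range of $Q$, to $O(L)$ bits. This changes each $D_j$ and each product with $Q$ by less than one in Frobenius norm, which the constant $C_1$ absorbs. We ignore rounding from now on. The total is $O\{mL^3+L^2(sq+rp)\}$ bits, and we take $m=\lfloor cB/L^3\rfloor$.

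\paragraph{Linear memory.} If the rows $\widehat S$ do not fit, the first two steps can be replaced by a noisy power iteration \citep{hardt2014}, which makes no use of sparsity.

\begin{propose}\label{prop:power}
Let $t=q$, $r=1$, $B\ge CL(p+q)$ and $n\ge C(s+q)L^2$. Then $\R(B,1)\lesssim(s+q+\sqrt{pq})/n$.
\end{propose}

\section{Minimax properties}\label{sec:main}

Define
\[
\Psi=s+t+\frac{pq}{B}+\Psi_0,\qquad
\Psi_0=\sqrt{\frac{st\,pq}{\{B+(sq\wedge tp)\}\log(s+t)}} .
\]

\subsection{Technical conditions}

In both conditions $C$ is a sufficiently large absolute constant.

\begin{condition}[Sample size]\label{c:n}
$n\ge C(p\wedge q)\Psi^3L^4$.
\end{condition}

\begin{condition}[Room for the active rows or columns]\label{c:B}
$B\ge CL^5\{(sq\wedge tp)+r(p+q)\}$.
\end{condition}

Condition~\ref{c:n} is used for the lower bound. Some such condition is needed, since $n(p+q)$ numbers hold the whole sample. It involves only the smaller dimension explicitly, and it allows $p\gg n$ as long as $\Psi$ is moderate. We have not optimized the exponents. Condition~\ref{c:B} is used only for the upper bound.

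\subsection{Main results}

\begin{theorem}[Lower bound]\label{th:lower}
Under Condition~\ref{c:n}, for all $B,P,r\ge1$,
\[
\R(B,P)\ge\frac{c\,\Psi}{nP}.
\]
\end{theorem}

The new part is $\Psi_0$. We take a rank-one signal with a random row support $S$, and we study the first time at which an observer who knew $S$ would have learned something about the right singular vector. Before that time each row carries little evidence. The posterior of $S$ is then \emph{spread}: a set $J$ is not much more likely to lie in $S$ than it was a priori. The Park--Pham theorem implies that no measurement can concentrate on a spread set, so only a small share of the memory is spent on the rows in $S$. That share is too small to learn the right singular vector, even adaptively. With high probability, the time in question never comes.

Several ingredients have precedents. High moments of stopped likelihood ratios are used by \citet{raz2017} and \citet{simchowitz2018}. Lemma~\ref{lem:clean} adapts the clean-up of protocols due to \citet{girish2023}, and Lemma~\ref{lem:sense} adapts an argument of \citet{arias2013}. \citet{mossel2022} relate spread measures to inference in a nonadaptive setting.

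\begin{theorem}[Upper bound]\label{th:upper}
If Condition~\ref{c:B} holds and $n\ge C(s+t)L^2$, then Algorithm~1 gives
\[
\R(B,1)\lesssim\frac rn\Big\{s+t+\frac{r\,pq}{B}+\sqrt{\frac{st\,pq}{B}}\Big\}.
\]
\end{theorem}

Together the two theorems determine the trade-off.

\begin{corollary}[Square-root law]\label{cor:law}
Under Conditions~\ref{c:n} and~\ref{c:B}, if $r\lesssim1$ and $P\lesssim1$, then
\[
\R(B,P)\approx\frac1n\Big\{s+t+\frac{pq}{B}+\sqrt{\frac{st\,pq}{B}}\Big\}.
\]
\end{corollary}

In particular, polylogarithmically many passes are essentially no better than one. The square-root term exceeds $pq/B$ as soon as $B>pq/(st)$. It reaches the unrestricted minimax rate only at $B\approx pq(s\wedge t)/(s\vee t)$. The next two corollaries treat the two cases of \citet{bahadori2016}.

\begin{corollary}[Sparse right singular vectors]\label{cor:sparse}
Let $s=t$, $1\le\omega\le\min\{s^2,(p\vee q)/s\}$ and $n\ge C(p\wedge q)(s\sqrt\omega)^3L^4$. If $B\le pq/\omega$, then
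\[
\R(B,P)\ge\frac{c\sqrt\omega}{P\sqrt L}\cdot\frac sn .
\]
\end{corollary}

Thus saving a factor $\omega$ on the storage of the cross-products costs a factor of about $\sqrt\omega$ in risk, whatever the method. The bound $pq/(nB)$ shows no cost at all until $\omega$ exceeds $s$.

\begin{corollary}[Dense right singular vectors]\label{cor:dense}
Let $t=q$, $r=1$, $P\lesssim1$ and $B\ge CL^5(p+q)$. Under Condition~\ref{c:n},
\[
\R(B,P)\approx\frac1n\Big\{s+q+\min\Big(\sqrt{pq},\ q\sqrt{\frac{sp}{B}}\Big)\Big\}.
\]
\end{corollary}

Here the risk stays at the level of the power iteration until the memory reaches $sq$, and only then begins to fall.

\section{Discussion}\label{sec:dis}

The $pq$ numbers that SEED stores are not an artifact of its design. When predictors and responses are equally sparse, any rate-optimal method with few passes must keep almost as many. The proof of Theorem~\ref{th:lower} also applies to distributed estimation. It covers $K=\lceil C\Psi^3L^3\rceil$ machines that hold equal shares of the sample and take turns broadcasting $B$ bits, for $P$ rounds, with all earlier messages available at no cost.

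Several questions remain open. Our bounds match only for polylogarithmic rank and number of passes. When both singular vectors are sparse and Condition~\ref{c:B} fails, we prove no matching upper bound. We expect that Condition~\ref{c:n} can be weakened. The upper bound is proved for isotropic Gaussian predictors and uses exhaustive search, so the best trade-off in polynomial time may be worse. The lower bound applies to every larger model that contains ours, including models with unknown design or noise covariance.

\appendix

\section{Proof of Theorem~\ref{th:lower}}

\subsection{Reduction to a linear likelihood}

Let $K=\lceil C_2\Psi^3L^3\rceil$, with $C_2$ large, and $n_0=\lceil n/K\rceil$. By Condition~\ref{c:n}, $K\le n$ and $n_0\ge C(p\wedge q)L$. After appending observations that the estimator ignores, the sample consists of $K$ consecutive blocks of size $n_0$, with $Kn_0\le2n$. In this section we write $\bC^*=M/\sqrt{Kn_0}$. Every prior below is supported on matrices of rank at most one, with at most $s$ nonzero rows and $t$ nonzero columns, and satisfies
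\begin{equation}\label{eq:prior}
\|M\|_F\le\lambda,\qquad \E\|M\|_F^2=\lambda^2/2,\qquad \lambda^2\le\Psi/P .
\end{equation}
In particular $\bC^*\in\mathcal C(s,t,1)$. Let $\PP_0$ be the law when $\bC^*=0$.

\begin{lemma}\label{lem:lin}
There is a $p\times q$ matrix $\xi$, a function of one block, with entries bounded by $C\sqrt L$, mean zero under $\PP_0$, and $\E_0e^{\ip U\xi}\le e^{9\|U\|_F^2/2}$ for all $U$. Let $\PP_M$ be the law under which the blocks are independent, each with density $1+\ip M\xi/\sqrt K$ relative to $\PP_0$. Then $\PP_M$ is within total variation $0.01$ of the regression model.
\end{lemma}

\begin{proof}
Let $X,Y$ be the data matrices of a block and $Z=X^TY/\sqrt{n_0}$. Let $W=X$ if $p\le q$, and $W=Y$ otherwise. Put $\xi=Z1_G$, where
\[
G=\{\|W\|\le3\sqrt{n_0},\ \textstyle\max_{ij}|Z_{ij}|\le C\sqrt L\}.
\]
Under $\PP_0$, given $W$ with $\|W\|\le3\sqrt{n_0}$, the variable $\ip UZ$ is centered Gaussian with variance at most $9\|U\|_F^2$. Since $\xi$ is symmetric, $\E_0e^{\ip U\xi}=\E_0\cosh\ip U\xi\le e^{9\|U\|_F^2/2}$. Also $\PP_0(\|W\|>3\sqrt{n_0})\le e^{-n_0/2}$, so $\PP_0(G^c)\le K^{-2}$. Next,
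\begin{equation}\label{eq:eta}
|\ip M\xi|/\sqrt K\le\eta:=C\lambda\sqrt{stL/K}\le C/(L\sqrt{C_2}),
\end{equation}
so the density is valid and at least $1/2$.

The regression likelihood ratio of the block is $e^{z-a/2}$, where $z=\ip MZ/\sqrt K$ and $a=\|X\bC^*\|_F^2$. Given $X$, $z\sim N(0,a)$, and $a$ is distributed as $\|M\|_F^2\chi^2_{n_0}/(Kn_0)$. Hence
\[
\E_0(e^{z-a/2}-1-z)^2=\E_0(e^a-1-a)\le C\lambda^4/K^2,\qquad \E_0z^21_{G^c}\le C\lambda^2/K^2 .
\]
The $\chi^2$ divergence between the two laws of a block is thus at most $C\Psi^2/K^2$. The Kullback--Leibler divergence for $K$ blocks is at most $C\Psi^2/K$, and Pinsker's inequality finishes the proof.
\end{proof}

From now on the data follow $\PP_M$. Put $\ell=\lceil\log(80(s\vee t))\rceil$. By \eqref{eq:eta} we may assume $\eta\le1/(4\ell)\le1/20$.

It suffices to find a prior and a transcript $\F$ of the computation, determining the output, such that for every value of the seed
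\begin{equation}\label{eq:goal}
\E\big\|\E(M\mid\F)\big\|_F\le\lambda/5 .
\end{equation}
Indeed, suppose that $\|\widehat M-M\|_F\le\lambda/100$ with probability at least $3/4$ for every $M$ in the regression model. This probability is at least $0.74$ under $\PP_M$. Let $U=\widehat M/\|\widehat M\|_F$, with $U=0$ if $\widehat M=0$. Then $\ip UM\ge\|M\|_F-0.02\lambda$ on success, and $\ip UM\ge-\|M\|_F$ always. Since $\E\|M\|_F\ge\lambda/2$ by \eqref{eq:prior}, we get $\E\ip UM\ge0.22\lambda$, contradicting \eqref{eq:goal}. So \eqref{eq:goal} implies $\R(B,P)\ge c\lambda^2/n$.

\subsection{A protocol with bounded conditional covariance}

Fix the seed. Give block $k$ to player $k$. The players take $T=PK$ turns in cyclic order. In each turn a player publishes the $B$-bit state reached at the end of its block.

A given partial transcript occurs exactly when each block $k$ lies in a certain event $\Omega_k$. Put $\zeta_k=\E_0(\xi_k\mid\Omega_k)$, and view $\xi_k$ as a vector in $\mathbb R^{pq}$. We extend each turn as follows, for a large absolute constant $\kappa\ge9$. While $\operatorname{Cov}_0(\xi_k\mid\Omega_k)$ has an eigenvalue larger than $\kappa$, with unit eigenvector $U$, the player also publishes the integer $\lfloor\ip U{\xi_k-\zeta_k}\rfloor$, and $\Omega_k$ and $\zeta_k$ are updated.

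Let $\F_i$ be the extended transcript after turn $i$, and let $\zeta_{k,i}$ be the value of $\zeta_k$ at that time. Let $\Delta_i$ be the change in $\zeta_k$ for the player who speaks in turn $i$. The likelihood ratio of $\F_i$ is
\begin{equation}\label{eq:LR}
\Lambda_i(M)=\prod_{k=1}^K\big(1+\ip M{\zeta_{k,i}}/\sqrt K\big).
\end{equation}
Define the $\F_{i-1}$-measurable quadratic form $\Pi_i[U]=K^{-1}\E_0(\ip U{\Delta_i}^2\mid\F_{i-1})$.

\begin{lemma}\label{lem:clean}
Every turn ends almost surely. For all $U$, all $M$ and every stopping time $\theta\le T$,
\[
\Pi_i[U]\le\frac\kappa K\|U\|_F^2,\qquad
\E_M\sum_{i\le T}\tr\Pi_i\le40BP,\qquad
\frac1K\sum_k\E_M\ip U{\zeta_{k,\theta}}^2\le2\,\E_M\sum_{i\le\theta}\Pi_i[U].
\]
\end{lemma}

\begin{proof}
Let $\PP^{(k)}$ be $\PP_M$ with the law of block $k$ replaced by $\PP_0$. Then $d\PP_M/d\PP^{(k)}\in[1-\eta,1+\eta]$. Under $\PP^{(k)}$ the conditional law of block $k$ given the transcript is $\PP_0(\cdot\mid\Omega_k)$. Thus $\zeta_k$ is a martingale, and its conditional covariance in a turn $i$ of player $k$ is $K\Pi_i$.

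The sub-Gaussian bound and Jensen's inequality give $\|\zeta_k\|_F^2\le18\log(1/\PP_0(\Omega_k))$. Hence
\[
\Phi:=\log\frac1{\PP_0(\Omega_k)}-\frac{\|\zeta_k\|_F^2}{36}\ \ge\ \frac{\|\zeta_k\|_F^2}{36}\ \ge\ 0 .
\]
Under $\PP^{(k)}$, any message of player $k$ raises the logarithm, in conditional expectation, by the entropy of the message. It does not lower the conditional expectation of $\|\zeta_k\|_F^2$. So publishing the state raises $\E\Phi$ by at most $B$.

Now consider an extra message at an eigenvalue $\nu>\kappa$. It is an integer with second moment at most $(\sqrt\nu+1)^2$, so its entropy is at most $C\log\nu$. It leaves variance at most $1/4$ in direction $U$, so it raises $\E\|\zeta_k\|_F^2$ by at least $\nu-1/4$. For large $\kappa$ it therefore lowers $\Phi$ by at least one in conditional expectation. As $\Phi$ starts at zero and is nonnegative, the expected number of extra messages is finite, and $\E^{(k)}\|\zeta_{k,T}\|_F^2\le36BP$.

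Each turn starts with covariance at most $\kappa I$, which gives the first inequality. The other two follow from the orthogonality of martingale increments under $\PP^{(k)}$, the bounds on $d\PP_M/d\PP^{(k)}$, and summation over $k$.
\end{proof}

\subsection{Learning one sparse vector}

Consider $g$ disjoint groups of $w$ indices each. Under the \emph{$(g,w)$-prior} for a vector $\sigma$, the groups are independent. With probability $1/2$ a group is entirely zero. Otherwise one uniformly chosen entry in it is a random sign, and the rest are zero. Entries outside the groups are zero. Thus $\|\sigma\|_2^2\le g$ and $\E\|\sigma\|_2^2=g/2$.

\begin{lemma}\label{lem:sense}
Let $M=\mu\sum_j\sigma_jE_j$, where the matrices $E_j$ are fixed and $\sigma$ has the $(g,w)$-prior. For every stopping time $\theta\le T$,
\[
\E\big\|\E(\sigma\mid\F_\theta)\big\|_2^2\le\frac{C\mu^2}{w}\,\E\sum_{i\le\theta}\sum_j\Pi_i[E_j].
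\]
\end{lemma}

\begin{proof}
Fix $j$. By Jensen's inequality we may condition on all groups other than that of $j$. Let $f_0$ be the probability mass function of the stopped transcript when the group of $j$ is zero, and let $M^0$ be the corresponding signal. Let $f_\pm$ be the mass functions when $\sigma_j=\pm1$. Each of these two cases has prior probability $1/(4w)$. Summing over transcripts,
\[
\E\{\E(\sigma_j\mid\F_\theta)\}^2\le\frac1{4w}\sum\frac{(f_+-f_-)^2}{f_++f_-}
\le\frac1w\sum_\pm\sum(\sqrt{f_\pm}-\sqrt{f_0})^2\le\frac1w\sum_\pm\KL(f_0\|f_\pm).
\]
By \eqref{eq:LR}, $f_\pm/f_0=\prod_k(1\pm z_k)$, where
\[
z_k=\frac{\mu\ip{E_j}{\zeta_{k,\theta}}}{\sqrt K+\ip{M^0}{\zeta_{k,\theta}}},\qquad |z_k|\le\tfrac12 .
\]
The factor $1+z_k$ is the likelihood ratio for changing the law of block $k$ alone, so $\E_{M^0}z_k=0$. The inequality $-\log(1+z)\le-z+z^2$ and Lemma~\ref{lem:clean} give
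\[
\KL(f_0\|f_\pm)\le\sum_k\E_{M^0}z_k^2\le C\mu^2\,\E_{M^0}\sum_{i\le\theta}\Pi_i[E_j].
\]
The group is zero with probability $1/2$, so the last expectation is at most twice the expectation under the prior. Average over the other groups and sum over $j$.
\end{proof}

This lemma already yields the first three terms of $\Psi$. Take $\theta=T$.
\begin{itemize}
\item Let $(g,w)=(t,1)$, $E_j=e_1e_j^T$ and $\lambda^2=\mu^2t$. By Lemma~\ref{lem:clean}, $\E\|\E(M\mid\F_T)\|_F^2\le C\mu^2P\lambda^2$. So \eqref{eq:goal} holds with $\lambda^2=ct/P$, and by symmetry with $\lambda^2=cs/P$.
\item Let $(g,w)=(1,pq)$, let the $E_j$ be the matrix units, and let $\lambda=\mu$. The bound becomes $C\lambda^4BP/(pq)$. So \eqref{eq:goal} holds with $\lambda^2=c\,pq/(BP)$.
\end{itemize}

It remains to prove \eqref{eq:goal} with $\lambda^2=c_1\Psi_0/P$ for a small absolute constant $c_1$. In doing so we may assume $\Psi_0\ge C_3(s+t)$, where $C_3$ is large in terms of $c_1$. The properties of $\xi$ are invariant under transposition, so we also assume $sq\le tp$.

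\subsection{The posterior of the support stays spread}

Let $M=\mu1_S\sigma^T$, where $\mu^2=\lambda^2/(st)$, $S$ is a uniform $s$-subset of $[p]$, and $\sigma\in\mathbb R^q$ independently has the $(t,w)$-prior with $w=\lfloor q/t\rfloor$. Put
\[
\rho=\frac sp,\qquad h_0=\frac{s^2}p,\qquad \epsilon=\frac1{60\kappa\ell P},\qquad \delta=\frac1{40},\qquad\Gamma=\frac{e^6}\delta .
\]
Since $C_3\sqrt{st}\le\Psi_0\le C\sqrt{tp}$, we have $\Gamma\rho<1$ for large $C_3$. For large $C_2$, \eqref{eq:eta} gives
\begin{equation}\label{eq:small}
4\mu^2t\eta^2\le CL\lambda^4t/K\le\epsilon .
\end{equation}

Let $\widehat\sigma_i=\E(\sigma\mid S,\F_i)$, and let $\tau$ be the first $i$ with $\mu^2\|\widehat\sigma_i\|_2^2>\epsilon$, or $\tau=\infty$ if there is none. For each $S$ this is a stopping time. Write $\Lambda_i(S)=\E_\sigma\Lambda_i(M)$. For $J\subset[p]$ with $|J|\le s$, define the $\PP_0$-martingale
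\[
Z_{J,i}=\E_S\{\Lambda_{i\wedge\tau}(S)\mid J\subset S\},
\]
where $\E_S$ averages over the prior with the transcript held fixed.

\begin{lemma}\label{lem:mom}
$\E_0Z_{J,T}^\ell\le\exp\{\ell(|J|+h_0)\}$.
\end{lemma}

\begin{proof}
Let player $k$ speak in turn $i$, and put $c_M=1+\ip M{\zeta_{k,i-1}}/\sqrt K$. By \eqref{eq:LR},
\[
\Lambda_i(M)/\Lambda_{i-1}(M)=1+\ip M{\Delta_i}/(c_M\sqrt K).
\]
This ratio is within $4\eta\le1/\ell$ of one, and hence so is $Z_{J,i}/Z_{J,i-1}$. Averaging gives $Z_{J,i}-Z_{J,i-1}=\ip{V_J}{\Delta_i}/\sqrt K$, where
\[
V_J=\E_S\big\{1\{\tau\ge i\}\,\Lambda_{i-1}(S)\,\mu1_S\widetilde\sigma^T\mid J\subset S\big\},\qquad
\widetilde\sigma=\E(\sigma/c_M\mid S,\F_{i-1}).
\]
We have $\|\widetilde\sigma-\widehat\sigma_{i-1}\|_2\le2\eta\sqrt t$. So on $\{\tau\ge i\}$, \eqref{eq:small} gives $\mu\|\widetilde\sigma\|_2\le2\sqrt\epsilon$. For $j\notin J$, $\PP(j\in S\mid J\subset S)\le\rho$. Bounding $V_J$ row by row,
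\[
\|V_J\|_F^2\le4\epsilon\Big(|J|Z_{J,i-1}^2+\rho^2\sum_{j\notin J}Z_{J\cup\{j\},i-1}^2\Big),
\]
where the sum is absent if $|J|=s$. For $|y|\le1/\ell$ we have $(1+y)^\ell\le1+\ell y+2\ell^2y^2$. With Lemma~\ref{lem:clean},
\[
\E_0(Z_{J,i}^\ell\mid\F_{i-1})\le Z_{J,i-1}^\ell+\frac{2\kappa\ell^2}KZ_{J,i-1}^{\ell-2}\|V_J\|_F^2 .
\]

We show by induction on $i$, for all $J$ at once, that
\[
\E_0Z_{J,i}^\ell\le b_{J,i}:=\exp\{\ell(|J|+h_0)i/T\}.
\]
Both sides equal one at $i=0$. By H\"older's inequality and the hypothesis at time $i-1$, $\E_0Z_{J,i-1}^{\ell-2}Z_{J\cup\{j\},i-1}^2\le e^2b_{J,i-1}$. Since $p\rho^2=h_0$ and $8e^2<60$,
\[
\E_0Z_{J,i}^\ell\le b_{J,i-1}\Big\{1+\frac{8e^2\kappa\ell^2\epsilon}K(|J|+h_0)\Big\}
\le b_{J,i-1}\Big\{1+\frac{\ell(|J|+h_0)}T\Big\}\le b_{J,i}.\qedhere
\]
\end{proof}

\subsection{A spread set cannot be targeted}

We use Theorem~1.2 of \citet{park2024}, which reads as follows. Let $F(S)=\sup_{a}\sum_{j\in S}a_j$, where $a$ ranges over a collection of nonnegative vectors indexed by a finite set. Let $X_\pi$ contain each element independently with probability $\pi\in(0,1)$, and suppose $0<\E F(X_\pi)<\infty$. Then there is a family $\G_0$ of sets, with $\sum_{J\in\G_0}\pi^{|J|}\le1/2$, such that every $S$ with $F(S)\ge L_0\E F(X_\pi)$ contains a member of $\G_0$. The constant $L_0$ is absolute.

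\begin{lemma}\label{lem:cover}
There is an absolute constant $C_4$ with the following property. For every positive semidefinite $p\times p$ matrix $A$ there is a family $\G$ of sets, each of size at least $h_0$, such that $\sum_{J\in\G}(\Gamma\rho)^{|J|}\le1$ and every $S$ with
\[
1_S^TA1_S>C_4(h_0\|A\|+\rho\tr A)
\]
contains a member of $\G$.
\end{lemma}

\begin{proof}
Assume $A\ne0$. Let $a_j$ be the rows of $A^{1/2}$, and let $F(S)=\sup_{\|u\|_2\le1}\sum_{j\in S}|\ip{a_j}u|$. Then $F$ is subadditive, and
\[
(1_S^TA1_S)^{1/2}\le F(S)\le(|S|\|A\|)^{1/2}.
\]
Take $\pi=\Gamma\rho$, and let $\epsilon_j$ be independent random signs. Symmetrization and contraction give
\[
\E F(X_\pi)\le\pi F([p])+2\,\E\Big\|\sum_{j\in X_\pi}\epsilon_ja_j\Big\|_2\le\Gamma\sqrt{h_0\|A\|}+2\sqrt{\Gamma\rho\tr A}.
\]
So for large $C_4$, each $S$ in the statement has $F(S)\ge L_0\E F(X_\pi)+\sqrt{h_0\|A\|}$.

Remove members of $\G_0$ from $S$ one after another. They are nonempty, since their total weight is at most $1/2$. While the union $J$ removed so far has size less than $h_0$, we have $F(S\setminus J)\ge L_0\E F(X_\pi)$, so another member can be removed. Let $\G$ consist of all disjoint unions of members of $\G_0$ that have size at least $h_0$. Its total weight is at most $\sum_{j\ge1}2^{-j}=1$.
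\end{proof}

\subsection{Completion of the proof}

Define positive semidefinite $p\times p$ matrices $A_i$ by $a^TA_ia=\sum_{j\le q}\Pi_i[ae_j^T]$. Then $\|A_i\|\le\kappa q/K$ and $\tr A_i=\tr\Pi_i$. Let $\theta_0$ be the largest $i\le T$ with $\sum_{i'\le i}\tr A_{i'}\le40BP/\delta$. The matrix $A=\sum_{i\le\theta_0}A_i$ depends only on the transcript, and
\[
C_4(h_0\|A\|+\rho\tr A)\le h:=C_4\big(\kappa Pqh_0+40\rho BP/\delta\big)\le CPs(B+sq)/p .
\]
Let $\theta_1$ be the largest $i\le\theta_0$ with $\sum_{i'\le i}1_S^TA_{i'}1_S\le h$. Since $A_{i+1}$ is $\F_i$-measurable, $\theta_0$ and $\theta_1$ are stopping times for each $S$. We bound the probabilities of three events under the joint law of the signal and the data.

\emph{(a) The event $\theta_0<T$.} Its probability is at most $\delta$, by Lemma~\ref{lem:clean} and Markov's inequality.

\emph{(b) The event $\tau\le\theta_1$.} Condition on $S$, and apply Lemma~\ref{lem:sense} with $E_j=1_Se_j^T$ and $\theta=\tau\wedge\theta_1$. The probability is at most
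\[
\frac{\mu^2\E\|\widehat\sigma_\theta\|_2^2}\epsilon\le\frac{C\mu^4h}{w\epsilon}
\le\frac{C\lambda^4P^2\ell(B+sq)}{st\,pq}\le Cc_1^2 ,
\]
which is at most $\delta$ for small $c_1$.

\emph{(c) The event $\theta_1<\theta_0\wedge\tau$.} For each $S$ this event is $\F_{\theta_1}$-measurable. On it, $\Lambda_{\theta_1}(S)=\Lambda_{\theta_1\wedge\tau}(S)$ and $1_S^TA1_S>h$. By a change of measure and optional stopping, its probability is at most
\[
\E_0\E_S\big[\Lambda_{T\wedge\tau}(S)\,1\{1_S^TA1_S>h\}\big]\le\E_0\sum_{J\in\G,\,|J|\le s}\rho^{|J|}Z_{J,T}.
\]
Here $\G$ is given by Lemma~\ref{lem:cover} for $A$. There are countably many transcripts, so it can be chosen measurably. Now use
\[
Z_{J,T}\le e^{6|J|}+e^{-6(\ell-1)|J|}Z_{J,T}^\ell .
\]
The first term contributes at most $\sum_{J\in\G}(\delta\Gamma\rho)^{|J|}\le\delta$. In the second term we sum over all $J$ with $h_0\le|J|\le s$, which removes the dependence of $\G$ on the transcript. By Lemma~\ref{lem:mom} it contributes at most
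\[
\sum_{j\ge1}\frac{s^j}{j!}\,e^{-6(\ell-1)j}e^{2\ell j}\le\exp(se^{-\ell})-1\le\delta .
\]

Outside these three events, whose total probability is at most $4\delta=0.1$, we have $\tau>\theta_1=\theta_0=T$. Then $\|\E(M\mid S,\F_T)\|_F^2=\mu^2s\|\widehat\sigma_T\|_2^2\le\epsilon s$. By Jensen's inequality,
\[
\E\|\E(M\mid\F_T)\|_F\le\sqrt{\epsilon s}+0.1\lambda .
\]
Since $\epsilon s\le s/P$ and $\lambda^2\ge c_1C_3s/P$, the right side is at most $\lambda/5$ for large $C_3$. This proves \eqref{eq:goal}, and with it the theorem. \qed

\section{Proof of Theorem~\ref{th:upper}}

Here $M=\sqrt{n_1}\,\bC^*$, which we may take to be nonzero; for $M=0$ only the last paragraph below is needed. Put $N_j=D_j-M$. Condition~\ref{c:B} ensures that the algorithm fits in $B$ bits and that $m\ge CdL$.

\paragraph{Noise.} For unit vectors $a,b$, the variable $(a^Tx_i)(b^Ty_i)$ has bounded sub-exponential norm, because $\|\bC^*\|\le1$. Apply Bernstein's inequality with a union bound over supports and over $1/4$-nets. With probability at least $0.99$,
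\begin{equation}\label{eq:noise}
|a^TN_jb|\le C\sqrt{(\|a\|_0+\|b\|_0)L}\,\|a\|_2\|b\|_2
\end{equation}
for $j=1,2,3$ and all $a,b$ with $\|a\|_0+\|b\|_0\le16(d+s+t)$.

Since $\E\|N_1\|_F^2\le Cpq$, we have $\|D_1-M_0\|_F^2\le Cpq$ with probability at least $0.98$. The sets $R_\alpha,R'_\beta$ are independent of $D_1-M_0$, and there are $O(L^2)$ pairs. By Markov's inequality, outside a further event of probability $0.01$, each $H=[D_1-M_0]_{\alpha\beta}$ satisfies $\|H\|_F^2\le CL^2\alpha\beta pq$.

Given $H$, the variables $\ip{G_l}Ha^TG_lb$ are independent, with mean $a^THb$ and sub-exponential norm at most $C\|H\|_F$. Apply Bernstein's inequality and the net argument again, and combine with \eqref{eq:noise}. Outside a further event of probability $0.01$,
\begin{equation}\label{eq:sketch}
|a^T(\widetilde D_{\alpha\beta}-M)b|\le\eta_{\alpha\beta}
\end{equation}
for all $\alpha,\beta$ and all $8d$-sparse unit $a,b$ supported in $R_\alpha$ and $R'_\beta$.

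On these events the three choices in Algorithm~1 are possible. One may take, respectively, the row support $S$ of $M$, the projection onto the row space of $M$, and $MQ$.

\paragraph{Subsampling.} We use leverage-score sampling \citep{drineas2008}, in the analysis only. Let $U$ have orthonormal columns that span the column space of $M$, and let $U_i$ be its rows. For $i\in S$, let $\alpha_i$ be the smallest power of $1/2$ that is at least $\min\{1,d(\|U_i\|_2^2/r+1/s)\}$. Let $W_1$ be diagonal, with entries $\alpha_i^{-1/2}1\{i\in R_{\alpha_i}\}$ for $i\in S$ and zero otherwise.

Then $\sum_i\alpha_i\le4d$. The matrix $U^TW_1^2U$ has mean $I$, and it is a sum of independent positive semidefinite terms, each of which is deterministic or has norm at most $r/d\le1/(C_0L)$. By the scalar and matrix Chernoff inequalities \citep{tropp2012}, with probability at least $0.99$, $W_1$ has at most $8d$ nonzero entries and $\|W_1z\|_2^2\ge\|z\|_2^2/2$ for all $z$ in the column space of $M$. Construct $W_2$ in the same way for the row space, using the sets $R'_\beta$. All the events above hold together with probability more than $3/4$.

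\paragraph{The projection $Q$.} Put $\Theta=d+s+t+st/d+dpq/m$. The definition of $d$ gives
\[
\Theta\lesssim s+t+r\,pq/B+\sqrt{stpq/B}.
\]
Write $W_1=W'+W''$, where $W'$ keeps the indices in $\widehat S$. Group the rows and columns of $W''MW_2$ by their sampling rates. This gives $O(L^2)$ blocks, each with at most $8d$ rows and $8d$ columns. By \eqref{eq:sketch} and the choice of $\widehat S$, the block with rates $(\alpha,\beta)$ has norm at most $2\eta_{\alpha\beta}/\sqrt{\alpha\beta}$. The rates that occur satisfy $1/\alpha\le1+s/d$ and $1/\beta\le1+t/d$. Therefore
\[
\|W''M\|^2\le2\|W''MW_2\|^2\lesssim d(1+s/d)(1+t/d)+dpq/m=\Theta .
\]
Next, $M(I-Q)$ has at most $2t$ nonzero columns. By \eqref{eq:noise} and the choice of $Q$,
\[
\|W'M(I-Q)\|^2\le C(1+s/d)(d+t)L\lesssim\Theta .
\]
Hence $\|M(I-Q)\|^2\le2\|W_1M(I-Q)\|^2\lesssim\Theta$.

\paragraph{The final estimate.} The matrix $\widehat M-MQ$ has at most $2s$ nonzero rows. By \eqref{eq:noise} and the choice of $\widehat M$, its squared operator norm is at most $C(s+t)L$. As $\widehat M-M$ has rank at most $2r$, we obtain $\|\widehat M-M\|_F^2\le2r\|\widehat M-M\|^2\lesssim r\Theta$. \qed

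\section{Proofs of Proposition~\ref{prop:power} and the corollaries}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Use $2I+1$ segments, with $I=\lceil CL\rceil$, and write their normalized cross-products as $D_j=\lambda uv^T+N_j$ with $u,v$ unit vectors. Start from a uniform unit vector $w_0$, and let $w_i$ be the normalization of $D_{2i}^TD_{2i-1}w_{i-1}$. This needs $O(p+q)$ numbers. Let $\phi_i$ be the acute angle between $w_i$ and $v$. With probability at least $0.99$, $\tan\phi_0\le C\sqrt q$.

Each $N_j$ is independent of the vector it multiplies. By Bernstein's inequality, with probability at least $0.99$, for all $i$ the vectors $a=D_{2i-1}w_{i-1}$ and $z=D_{2i}^Ta$ satisfy
\begin{gather*}
\|a\|_2\le\lambda\cos\phi_{i-1}+C\sqrt{pL},\qquad \|z-vv^Tz\|_2\le C\sqrt{qL}\,\|a\|_2,\\
|v^Tz|\ge\lambda^2\cos\phi_{i-1}-C\sqrt L\,(\lambda+\|a\|_2).
\end{gather*}
Suppose $\lambda^2\ge C'L(q+\sqrt{pq})$ with $C'$ large. As long as $\tan\phi_{i-1}\le C\sqrt q$, the last bound is at least $\tfrac12\lambda^2\cos\phi_{i-1}$. Since $1/\cos\phi\le1+\tan\phi$, it follows that
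\[
\tan\phi_i\le\tfrac12\tan\phi_{i-1}+\psi,\qquad \psi=C\big(\sqrt{qL}/\lambda+L\sqrt{pq}/\lambda^2\big)\le\tfrac12 .
\]
By induction this recursion holds for all $i$. As $\lambda^2\le n$, it gives $\lambda^2\sin^2\phi_I\lesssim q+\sqrt{pq}$. For smaller $\lambda$ this bound is trivial. Finally, run Step~3 of Algorithm~1 on the last segment with $Q=w_Iw_I^T$, and argue as at the end of the proof of Theorem~\ref{th:upper}.
\end{proof}

\begin{proof}[Proofs of the corollaries]
Corollary~\ref{cor:law} combines the two theorems. For Corollary~\ref{cor:sparse}, note that $\R$ is nonincreasing in $B$, and apply Theorem~\ref{th:lower} at $B=\lceil pq/\omega\rceil$. There $cs\sqrt{\omega/L}\le\Psi\le Cs\sqrt\omega$.

For Corollary~\ref{cor:dense}, we have $pq/B\le q$ and $\Psi_0\approx\min(\sqrt{pq},q\sqrt{sp/B})$, so Theorem~\ref{th:lower} gives the lower bound. If Condition~\ref{c:B} holds, Theorem~\ref{th:upper} gives the upper bound. Otherwise $B\lesssim sq$, and Proposition~\ref{prop:power} gives it.
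\end{proof}

\end{document}
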